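\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\est}{\widehat{\theta}_T}

\title{A short proof of asymptotic normality for the Hyv\"arinen
estimator in Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hyv\"arinen score allows a Gaussian time series model to be fitted
without evaluating a determinant. The main theorem of Columbu, Mameli,
Musio and Dawid states that, in causal invertible ARMA models, the
resulting estimator is asymptotically normal. We give a short,
self-contained proof, including strong consistency. It rests on the
fact that Fourier vectors are approximate eigenvectors of every matrix
involved. The covariance formula originally printed is incorrect, and
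the proof supplies the right one.

We also show that the accompanying consistency theorem for general
linear processes needs a regularity assumption, and prove it under one
that allows long memory.
\end{abstract}

\section{Introduction}

When the normalising constant of a model is expensive to compute, it is
natural to estimate the parameters by a criterion in which it does not
appear. Score matching, due to Hyv\"arinen (2005) \cite{Hyv}, is such a
criterion. A precursor for Markov random fields was studied by Almeida
and Gidas (1993) \cite{AG}, and Parry {\em et al.} (2012) \cite{PDL}
placed the method in the theory of proper local scoring rules.

Columbu {\em et al.} (2019) \cite{CMMD} applied it to a single Gaussian
series of increasing length. They state strong consistency, following
the treatment of pairwise likelihood by Davis and Yau (2011) \cite{DY},
and then their main result, asymptotic normality in causal invertible
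autoregressive moving average (ARMA) models. Their argument expands the
variance of the gradient as a five-fold sum over entries of the inverse
covariance matrix. It then invokes ARMA duality and the central limit
theorem for sample autocovariances.

Other criteria for Gaussian processes have been handled by matrix
methods: see Mardia and Marshall (1984) \cite{MM} for likelihood, and
Bachoc (2014, 2020) \cite{B14,B20} for likelihood and cross-validation.
Bachoc's work is the closest to ours in technique, and we follow it in
bounding derivatives in operator norm and in diagonalising quadratic
forms. Limits of traces of Toeplitz matrices, and the idea that such
matrices are nearly diagonalised by Fourier vectors, are classical: see
Grenander and Szeg\H{o} (1958) \cite{GS} and Gray (2006) \cite{Gray}.

Our aim is a complete proof with as little calculation as possible. Two
observations make it short. First, an approximate eigenvector of several
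matrices is also one for their products and bounded inverses. This gives
every trace limit we need, without examining any entry of an inverse.
Second, the normalised score has bounded derivatives, so its pointwise
convergence implies convergence of its Hessian. The sample Hessian is
therefore never computed.

Section~2 recalls the scoring rule. Section~3 states the results and
relates them to those of \cite{CMMD}. Section~4 checks the variance in
an example, and Section~5 concludes. The proofs are in the Appendices.

\section{Scoring rules}

A scoring rule assigns a loss $S(x,Q)$ to a distribution $Q$ when $x$ is
observed. It is {\em proper\/} if the true distribution minimises the
expected loss. For a smooth positive density $q$ on $\mathbb R^T$, the
Hyv\"arinen rule is
\begin{equation}\label{rule}
S(x,Q)=\Delta_x\log q(x)+\tfrac12\|\nabla_x\log q(x)\|^2 ,
\end{equation}
which is unchanged when $q$ is multiplied by a constant. Minimising it
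over a parametric family defines the {\em Hyv\"arinen estimator}.

\section{Gaussian linear time series models}

Let
\begin{equation}\label{model}
y_t=\sum_{j=0}^\infty\psi_j(\lambda)z_{t-j},\qquad
\psi_0=1,\qquad\sum_j\psi_j(\lambda)^2<\infty,
\end{equation}
with independent $N(0,\sigma^2)$ innovations $z_t$. The parameter
$\theta=(\sigma^2,\lambda)$ ranges over
$\Theta=(0,\infty)\times\Lambda$, where
$\Lambda\subset\mathbb R^{m-2}$ is compact, and its true value is
$\theta_0=(\sigma_0^2,\lambda_0)$. Write
\[
\av a=\frac1{2\pi}\int_{-\pi}^{\pi}a(\omega)\,d\omega,\qquad
f_\theta(\omega)=\sigma^2\Bigl|\sum_j\psi_j(\lambda)e^{ij\omega}\Bigr|^2,
\qquad g_\theta=1/f_\theta ,
\]
and put $f_0=f_{\theta_0}$, $g_0=g_{\theta_0}$. For a real, even,
integrable function $a$ on the circle, let $M_T(a)$ be the $T\times T$
real symmetric matrix with $(s,t)$ entry $\av{a\,e^{i(s-t)\omega}}$.
Under $\theta$, the vector $Y_T=(y_1,\dots,y_T)'$ has covariance matrix
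$M_T(f_\theta)$, so \eqref{rule} becomes
\begin{equation}\label{score}
H(\theta,Y_T)=-\tr B_\theta+\tfrac12\|B_\theta Y_T\|^2,\qquad
B_\theta=M_T(f_\theta)^{-1}.
\end{equation}
Let $\est$ be any measurable minimiser of \eqref{score} over $\Theta$.
We use the identifiability condition
\begin{equation}\label{ident}
f_\theta=f_0\ \text{almost everywhere}\quad\Longrightarrow\quad
\theta=\theta_0 .
\end{equation}
It follows from condition (8) of \cite{CMMD}, which asks that finitely
many autocovariances determine $\theta$.

\subsection{Asymptotic results for ARMA models}

In a {\em causal invertible ARMA$(p,q)$ model},
\[
f_\theta(\omega)=\sigma^2\frac{|\alpha(e^{i\omega})|^2}{|\phi(e^{i\omega})|^2},
\qquad\phi(z)=1-\sum_{j=1}^p\phi_jz^j,\qquad
\alpha(z)=1+\sum_{j=1}^q\alpha_jz^j,
\]
where, for each $\lambda\in\Lambda$, neither polynomial vanishes in
$|z|\le1$. Usually $\lambda$ is the vector of coefficients. More
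generally, we allow the coefficients to be continuous functions of
$\lambda$.

\begin{theorem}\label{th1}
In a causal invertible ARMA model satisfying \eqref{ident}, almost
surely the minimum of \eqref{score} is attained and $\est\to\theta_0$.
\end{theorem}

The main result gives the limiting distribution. We write $\nabla g$ for
the gradient of $g_\theta(\omega)$ with respect to $\theta$, at
$\theta_0$.

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, let $\lambda_0$ be an interior
point of $\Lambda$, near which the coefficients are twice continuously
differentiable. Then the normalised Hessian
$T^{-1}\nabla^2H(\theta_0,Y_T)$ converges almost surely to
$K=\av{f_0\,\nabla g\,\nabla g'}$. If $K$ is invertible, then
\[
\sqrt T\,(\est-\theta_0)\xrightarrow{\ \mathcal D\ }
N_{m-1}\bigl(0,K^{-1}VK^{-1}\bigr),\qquad
V=2\av{\nabla g\,\nabla g'}.
\]
When $\lambda$ is the vector of coefficients, $K$ is always invertible.
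\end{theorem}

This is Theorem~2 of \cite{CMMD} with $V$ corrected. Smoothness and the
interior position of $\lambda_0$ are implicit there, in the hypothesis
on the Hessian and in the Taylor expansion. In terms of the inverse
autocovariances $b(k)=\av{g_\theta e^{ik\omega}}$, written
$\gamma^{-1}(k)/\sigma^2$ in \cite{CMMD}, Parseval's identity gives
\[
V=2\sum_{k=-\infty}^{\infty}\nabla b(k)\,\nabla b(k)'.
\]
The double series printed for $V$ in \cite{CMMD} diverges, because every
summand contains the same nonzero term $(\nabla b(0))^2$. Section~4
shows that counting this term only once does not repair the formula.

\subsection{Consistency beyond ARMA models}

Theorem~1 of \cite{CMMD} asserts consistency for every identifiable
model \eqref{model}, with no condition on how the model depends on
$\lambda$. Some condition is needed. Take the AR(1) model with
$\Lambda=[-\frac12,\frac12]$ and $\phi_1=\lambda$, but exchange the
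labels $\lambda=0$ and $\lambda=\frac12$. The autocovariances at lags
$0$ and $1$ still determine $\theta$. Let $\lambda_0=\frac12$, so that
the true coefficient is $0$. Theorems~\ref{th1} and~\ref{th2}, in the
usual parametrisation, give $\widehat\phi_1\to0$ and
$P(\widehat\phi_1=0)\to0$. Hence $\widehat\lambda\to0\ne\lambda_0$ in
probability.

The following condition is sufficient; we do not claim that it is the
weakest possible. This result is not needed for Theorem~\ref{th2}.

\begin{theorem}\label{th3}
Let the model \eqref{model} satisfy \eqref{ident}. Suppose there are
$c>0$ and an integrable $F$ such that, for almost every $\omega$, the
map $\lambda\mapsto f_{(1,\lambda)}(\omega)$ is continuous on $\Lambda$
with values in $[c,F(\omega)]$. Then the conclusion of
Theorem~\ref{th1} holds.
\end{theorem}

For fractionally differenced white noise,
$f_{(1,d)}(\omega)=|2\sin(\omega/2)|^{-2d}$, and the condition holds on
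every compact set of $d\in[0,\frac12)$. Thus all three families
considered in \cite{CMMD} are covered.

\section{Numerical assessment}

Consider the AR(1) model with coefficient $\phi$ and known $\sigma^2=1$.
(The proofs apply equally with $\sigma^2$ held fixed.) Here
$\nabla g=2\phi-2\cos\omega$, so
\[
K=\var(2\phi y_t-y_{t-1}-y_{t+1})=2,\qquad V=4+8\phi^2,
\]
and the asymptotic variance is $1+2\phi^2$. The formula of \cite{CMMD},
with its constant term counted once, gives $V=2+6\phi^2$ instead. An
exact calculation decides between them: at $\phi=0$,
\[
\partial H/\partial\phi=-2\sum_{t=1}^{T-1}y_ty_{t+1}
\]
has variance $4(T-1)$, so $V=4$. The discrepancy arises in the first
line of equation (21) of \cite{CMMD}, which omits the covariances
between the summands of the gradient.

The simulations in Table~1 of \cite{CMMD}, for $200$ series of length
$50$, also favour the corrected value. We compare the standard
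deviations reported there for the total Hyv\"arinen estimator with
$(V/K^2)^{1/2}/100$, ignoring end effects.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\phi$&0&0.3&0.5&0.7&0.9\\
\hline
Reported in \cite{CMMD}&0.0101&0.0109&0.0122&0.0138&0.0150\\
$V=4+8\phi^2$&0.0100&0.0109&0.0122&0.0141&0.0162\\
$V=2+6\phi^2$&0.0071&0.0080&0.0094&0.0111&0.0131\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

For a long Gaussian series, minimising the Hyv\"arinen score amounts to
fitting the reciprocal of the spectral density by weighted least
squares: see \eqref{square} below. This one identity yields both
consistency and the matrix $K$. The gradient at $\theta_0$ is an exactly
centred Gaussian quadratic form, so there is no bias to control, and
trace limits without any rate of convergence suffice for asymptotic
normality.

\section*{Appendix: Two lemmas}

Matrix norms are operator norms. Let
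$u_\omega=T^{-1/2}(e^{i\omega},\dots,e^{iT\omega})'$, a unit vector.
Comparing entries,
\begin{equation}\label{rep}
M_T(a)=T\av{a\,u_\omega u_\omega^*}.
\end{equation}
Thus $M_T$ is linear and order preserving, with $M_T(1)=I$. In
particular $\|M_T(a)\|\le\sup|a|$, and $\|M_T(a)^{-1}\|\le1/\inf a$ when
$\inf a>0$.

Say that a sequence of real $T\times T$ matrices $A_T$ has
{\em symbol\/} $a$, a bounded real function, if $\sup_T\|A_T\|<\infty$
and
\[
\|A_Tu_\omega-a(\omega)u_\omega\|\to0\quad\text{for almost every }\omega .
\]

\begin{lemma}\label{sym}
Linear combinations and products of sequences with symbols have the
corresponding linear combinations and products as symbols. If $A_T$ has
symbol $a$, then $T^{-1}\tr A_T\to\av a$. If $a$ is even and continuous,
then $M_T(a)$ has symbol $a$; if also $a>0$, then $M_T(a)^{-1}$ has
symbol $1/a$.
\end{lemma}

\begin{proof}
Linear combinations are clear. Products and bounded inverses are covered
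by the identities
\[
(AB-ab)u=A(B-b)u+b(A-a)u,\qquad
(A^{-1}-a^{-1})u=-a^{-1}A^{-1}(A-a)u .
\]
By \eqref{rep} for the constant function $1$, we have
$T^{-1}\tr A_T=\av{u_\omega^*A_Tu_\omega}$, which tends to $\av a$ by
bounded convergence. If $a$ is a cosine polynomial of degree $r$, then
$M_T(a)u_\omega-a(\omega)u_\omega$ vanishes outside its first and last
$r$ entries, and these are $O(T^{-1/2})$. So $M_T(a)$ has symbol $a$.
This extends to continuous $a$ by uniform approximation, since
$\|M_T(a)\|\le\sup|a|$.
\end{proof}

\begin{lemma}\label{quad}
Let $X_T$ be $N(0,\Sigma_T)$, where $\Sigma_T$ has symbol $f$, and let
$A_T$ be symmetric with symbol $a$. Then $T^{-1}X_T'A_TX_T\to\av{af}$
almost surely, and $Q_T=X_T'A_TX_T-\tr(A_T\Sigma_T)$ satisfies
\[
T^{-1/2}Q_T\xrightarrow{\ \mathcal D\ }N(0,2\av{a^2f^2}).
\]
\end{lemma}

\begin{proof}
The eigenvalues $\kappa_j$ of $\Sigma_T^{1/2}A_T\Sigma_T^{1/2}$ are
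bounded uniformly in $T$, and $Q_T$ is distributed as
$\sum_{j=1}^T\kappa_j(\xi_j^2-1)$ with independent standard normal
$\xi_j$. The summands are centred and have bounded fourth moments, so
$\mathrm E\,Q_T^4=O(T^2)$. Markov's inequality and the Borel--Cantelli
lemma give $Q_T/T\to0$ almost surely. By Lemma~\ref{sym},
\[
T^{-1}\tr(A_T\Sigma_T)\to\av{af},\qquad
T^{-1}\var Q_T=2T^{-1}\tr\{(A_T\Sigma_T)^2\}\to2\av{a^2f^2}.
\]
The first assertion follows. The second follows from Lyapunov's central
limit theorem, or from Chebyshev's inequality if the limiting variance
is zero.
\end{proof}

\section*{Appendix: Proof of Theorem \ref{th1}}

Put $h_T(\theta)=T^{-1}H(\theta,Y_T)$. The matrices $B_\theta$ and
$B_\theta^2$ have symbols $g_\theta$ and $g_\theta^2$. So the lemmas
give, almost surely for each fixed $\theta$,
\begin{equation}\label{lim}
h_T(\theta)\to h(\theta):=-\av{g_\theta}+\tfrac12\av{g_\theta^2f_0}.
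\end{equation}
Since $f_0g_0=1$, completing the square gives
\begin{equation}\label{square}
h(\theta)-h(\theta_0)=\tfrac12\av{(g_\theta-g_0)^2f_0}.
\end{equation}
By \eqref{ident}, $\theta_0$ is the only minimiser of $h$.

\paragraph{Uniformity.}
Regard $h_T$ and $h$ as functions of
$\eta=(\sigma^2,\phi_1,\dots,\phi_p,\alpha_1,\dots,\alpha_q)$ on the
open set $U$ of all causal invertible values with $\sigma^2>0$. Almost
surely \eqref{lim} holds at every rational $\eta\in U$, and
$\|Y_T\|^2/T$ is bounded (Lemma~\ref{quad} with $A_T=I$). Fix such an
outcome and a closed ball in $U$.

The function $f_\eta(\omega)$ is positive and smooth in $(\eta,\omega)$.
Hence $B_\eta$, and each derivative of $M_T(f_\eta)$, is bounded in norm
on the ball, uniformly in $T$. By repeated use of
\begin{equation}\label{der}
\partial B=-B\,M_T(\partial f)\,B,
\end{equation}
so is each derivative of $B_\eta$. By \eqref{score}, $h_T$ and its
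derivatives up to order three are therefore bounded on the ball by a
constant times $1+\|Y_T\|^2/T$. By the Arzel\`a--Ascoli theorem, every
subsequence of $(h_T)$ has a further subsequence converging in $C^2$ on
the ball. The limit agrees with the continuous function $h$ at rational
points, so it is $h$. Thus, almost surely,
\begin{equation}\label{C2}
h_T\to h\quad\text{in $C^2$ on every closed ball in $U$.}
\end{equation}
In particular, $h_T\to h$ uniformly on compact subsets of $\Theta$.

\paragraph{Convergence of the minimiser.}
We may write
\[
h_T(\theta)=-\frac{r_T(\lambda)}{\sigma^2}+\frac{s_T(\lambda)}{2\sigma^4},
\qquad
h(\theta)=-\frac{r(\lambda)}{\sigma^2}+\frac{s(\lambda)}{2\sigma^4},
\]
where $r_T,s_T,r,s$ are continuous and positive on $\Lambda$ (almost
surely $y_1\ne0$). Taking $\sigma^2=1$ and $\sigma^2=2$ shows that
$r_T\to r$ and $s_T\to s$ uniformly. For fixed $\lambda$, the unique
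minimiser of $h_T$ is $\sigma^2=s_T(\lambda)/r_T(\lambda)$, and these
values lie in one compact subinterval of $(0,\infty)$ for all $T$ and
$\lambda$. So $\est$ exists and stays in a compact subset of $\Theta$.
Since $h_T(\est)\le h_T(\theta_0)$, every limit point $\theta^*$ of
$(\est)$ satisfies $h(\theta^*)\le h(\theta_0)$, and therefore equals
$\theta_0$. \qed

\section*{Appendix: Proof of Theorem \ref{th2}}

Fix $v\in\mathbb R^{m-1}$, let a dot denote differentiation at
$\theta_0$ in the direction $v$, and put $B=B_{\theta_0}$. From
\eqref{score},
\[
\dot H=Y_T'AY_T-\tr\dot B,\qquad A=\tfrac12(\dot BB+B\dot B).
\]
Since $B=M_T(f_0)^{-1}$, we have $\tr\dot B=\tr\{AM_T(f_0)\}$, so
$\dot H$ is the centred form of Lemma~\ref{quad}. By \eqref{der} and
Lemma~\ref{sym}, $\dot B$ has symbol $-\dot f/f_0^2=\dot g$, and $A$ has
symbol $\dot g\,g_0$. Hence $T^{-1/2}\dot H$ converges in distribution
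to $N(0,2\av{\dot g^2})$. As $v$ is arbitrary,
\[
\sqrt T\,\nabla h_T(\theta_0)\xrightarrow{\ \mathcal D\ }N_{m-1}(0,V).
\]

By \eqref{C2} and the chain rule, almost surely
$\nabla^2h_T\to\nabla^2h$ uniformly near $\theta_0$. By \eqref{square},
$\nabla^2h(\theta_0)=K$. By Theorem~\ref{th1}, $\est$ is eventually an
interior minimiser close to $\theta_0$, and then
\[
0=\nabla h_T(\theta_0)+K_T(\est-\theta_0),\qquad
K_T=\int_0^1\nabla^2h_T\bigl(\theta_0+t(\est-\theta_0)\bigr)\,dt .
\]
Here $K_T\to K$ almost surely, and Slutsky's lemma gives the stated
limit law.

It remains to check the last assertion. Let $\lambda$ be the vector of
coefficients, and suppose $v'Kv=0$. Then $\dot g=0$. Differentiating
$\log g_\theta$, this says that $R=\dot\phi/\phi-\dot\alpha/\alpha$ has
constant real part $v_1/(2\sigma_0^2)$ on the unit circle. As $R$ is
analytic on the closed disc and $R(0)=0$, we get $R=0$ and $v_1=0$.
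Therefore $(\alpha+t\dot\alpha)/(\phi+t\dot\phi)=\alpha/\phi$, and so
$f_{\theta_0+tv}=f_0$, for small $t$. By \eqref{ident}, $v=0$. \qed

\section*{Appendix: Proof of Theorem \ref{th3}}

By dominated convergence, $h_T$ and $h$ are continuous. Identity
\eqref{square} and the last paragraph of the proof of Theorem~\ref{th1}
do not use the ARMA form. So it suffices to show that, almost surely,
$h_T\to h$ uniformly on compact subsets of $\Theta$.

\paragraph{Inverses.}
Let $f\ge c$ be even and integrable, and put $M=M_T(f)$. We show that
$M^{-1}$ still has symbol $1/f$. Fix a Lebesgue point $\omega$ of $f$,
and set
\[
x=M^{-1}u_\omega-u_\omega/f(\omega),\qquad w=1-f/f(\omega).
\]
Then $Mx=M_T(w)u_\omega$ and $|w|\le f/c$. By \eqref{rep} and the
Cauchy--Schwarz inequality,
\[
(x^*Mx)^2\le c^{-1}(x^*Mx)\;u_\omega^*M_T(|w|)u_\omega .
\]
As $M\ge cI$, this gives $c^2\|x\|^2\le u_\omega^*M_T(|w|)u_\omega$. The
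right side is a Fej\'er mean of $|w|$ at $\omega$, a Lebesgue point at
which $|w|$ vanishes. It tends to zero, because the Fej\'er means of an
integrable function converge to it at every Lebesgue point (Katznelson
(2004) \cite[Section I.3]{Katz}).

\paragraph{Quadratic forms.}
Let $A_T$ be symmetric with symbol $a$. Form $X_T$ from $Y_T$ by
truncating \eqref{model} at $j=N$. Its covariance matrix is
$M_T(f^{(N)})$, where $f^{(N)}$ is continuous and tends to $f_0$ in
$L^1$. Lemma~\ref{quad} gives $T^{-1}X_T'A_TX_T\to\av{af^{(N)}}$.
Moreover,
\[
|Y_T'A_TY_T-X_T'A_TX_T|\le\|A_T\|\,\|Y_T-X_T\|\,\|Y_T+X_T\|.
\]
By the ergodic theorem, $T^{-1}\|Y_T-X_T\|^2$ tends to
$\sigma_0^2\sum_{j>N}\psi_j(\lambda_0)^2$, and $T^{-1}\|Y_T+X_T\|^2$
tends to a limit at most $4\av{f_0}$. Letting $N\to\infty$ gives
$T^{-1}Y_T'A_TY_T\to\av{af_0}$ almost surely. In particular \eqref{lim}
holds for each $\theta$.

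\paragraph{Uniformity.}
We use local envelopes, as in Wald (1949) \cite{Wald}. Restrict $\theta$
to a compact set, and adjust $c$ and $F$ so that $c\le f_\theta\le F$ on
it. Let $0<\varepsilon<1$. By dominated convergence, each point has a
neighbourhood $W$ on which $h$ varies by less than $\varepsilon$, and
for which $f_-=\inf_Wf_\theta$ and $f_+=\sup_Wf_\theta$ satisfy
\[
\av{(1/f_--1/f_+)(1+f_0)}<\varepsilon .
\]
(The envelopes are measurable, by continuity in $\theta$.) For
$\theta\in W$ put
\[
D_\theta=B_\theta-M_T(f_+)^{-1},\qquad E=M_T(f_-)^{-1}-M_T(f_+)^{-1}.
\]
Inversion reverses the order of positive definite matrices, so
$0\le D_\theta\le E\le c^{-1}I$, and hence
$D_\theta^2\le c^{-1}D_\theta\le c^{-1}E$. Since $E$ has symbol
$1/f_--1/f_+$, almost surely, for all large $T$,
\[
\sup_{\theta\in W}T^{-1}\tr D_\theta\le\varepsilon,\qquad
\sup_{\theta\in W}T^{-1}\|D_\theta Y_T\|^2\le\varepsilon/c .
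\]
Also $\|B_\theta Y_T\|\le\|Y_T\|/c$. So $h_T$ eventually varies on $W$
by at most $C\sqrt\varepsilon$, where $C$ depends only on $c$ and
$\av{f_0}$. Cover the compact set by finitely many such $W$, apply
\eqref{lim} at one point of each, and let $\varepsilon\to0$ along a
sequence. \qed

\begin{thebibliography}{99}

\bibitem{AG} Almeida, M.~P. and Gidas, B. (1993). A variational method
for estimating the parameters of MRF from complete or incomplete data.
{\em Annals of Applied Probability}, 3, 103--136.

\bibitem{B14} Bachoc, F. (2014). Asymptotic analysis of the role of
spatial sampling for covariance parameter estimation of Gaussian
processes. {\em Journal of Multivariate Analysis}, 125, 1--35.

\bibitem{B20} Bachoc, F. (2020). Asymptotic analysis of maximum
likelihood estimation of covariance parameters for Gaussian processes:
an introduction with proofs. arXiv:2009.07002.

\bibitem{CMMD} Columbu, S., Mameli, V., Musio, M. and Dawid, A.~P.
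(2019). The Hyv\"arinen scoring rule in Gaussian linear time series
models. arXiv:1904.12513. (All numbering and comments above refer to the
version of April 2019. We have not seen the text of the 2021 journal
version.)

\bibitem{DY} Davis, R.~A. and Yau, C.~Y. (2011). Comments on pairwise
likelihood in time series models. {\em Statistica Sinica}, 21, 255--277.

\bibitem{Gray} Gray, R.~M. (2006). Toeplitz and circulant matrices: a
review. {\em Foundations and Trends in Communications and Information
Theory}, 2, 155--239.

\bibitem{GS} Grenander, U. and Szeg\H{o}, G. (1958). {\em Toeplitz Forms
and Their Applications}. University of California Press.

\bibitem{Hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized
statistical models by score matching. {\em Journal of Machine Learning
Research}, 6, 695--709.

\bibitem{Katz} Katznelson, Y. (2004). {\em An Introduction to Harmonic
Analysis}, 3rd edition. Cambridge University Press.

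\bibitem{MM} Mardia, K.~V. and Marshall, R.~J. (1984). Maximum
likelihood estimation of models for residual covariance in spatial
regression. {\em Biometrika}, 71, 135--146.

\bibitem{PDL} Parry, M., Dawid, A.~P. and Lauritzen, S. (2012). Proper
local scoring rules. {\em Annals of Statistics}, 40, 561--592.

\bibitem{Wald} Wald, A. (1949). Note on the consistency of the maximum
likelihood estimate. {\em Annals of Mathematical Statistics}, 20,
595--601.

\end{thebibliography}
\end{document}
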